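# Devotion for Sale: Trials When Good Experiences Can Be Bought

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Gan and Wu's model of learning-based pricing, an informed seller proves that her service fits a buyer by letting him collect rewards during a trial. We ask what happens if a seller with a worthless service can secretly pay those rewards herself, at face value. We assume a smooth, regular value distribution and budget-balanced mechanisms. In any equilibrium without fabrication, the good seller earns at most one average reward more than the bad seller, whatever the horizon. Equilibria with fabrication can do far better. When the optimal price threshold is interior, a trial followed by a subscription whose discount fades like $t^{-1/2}$ recovers Gan and Wu's optimal weighted revenue up to $O(\log^2T)$ over a long horizon $T$. Every mechanism loses at least this order.

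## 1 Introduction

A vendor of marketing software offers a small business a free trial. During the trial the business sees a jump in sales, concludes that the software works, and signs a long contract. The contract is worth far more than the jump. A vendor whose software does nothing would gladly have placed the orders herself.

Gan and Wu (2025) explain why an informed seller offers trials. A good match generates Poisson rewards, which the buyer observes privately, and a bad match generates none. One reward therefore settles the matter, and the optimal mechanism follows a trial with a lump-sum upgrade. In their leading example, however, rewards are money, and a bad seller has money too. Can experience prove anything when it can be bought, and how should the service then be sold?

We add one action to their model: the low-type seller may secretly deliver rewards at a cost equal to their value. The high type's rewards remain exogenous. Mechanisms may randomize and may take messages from both parties. They must balance the budget, keep payments bounded and make access observable. The value distribution is smooth and regular.

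Our first result is that deterring fabrication destroys learning-based pricing. If the low type does not fabricate in equilibrium, the high type earns at most one average reward more than she does (Theorem 1). This holds for every mechanism and horizon. A buyer who trusts his first reward has no reason to respond to later ones, so a single fake reward earns the low type the high type's whole revenue.

Our main result is that almost all revenue can nevertheless be recovered when the horizon $T$ is long and the optimal threshold $v_0$ is interior (Theorem 2). The seller offers a trial of length $t_0=6\log T$, and then a cancellable subscription whose price in period $n$ is

$$v_0\big(1-\sqrt{t_0/n}\big).$$

Revenue is of order $T$. With a suitable entry fee, every equilibrium of this mechanism comes within $O(\log^2T)$ of Gan and Wu's optimum. No mechanism achieves a smaller order of loss, although our upper and lower constants differ. The fading discount matters: a free trial followed by a constant price forgoes at least order $\sqrt T$ of the high type's premium over the low type.

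The reason is that a fabricated reward is a transfer, so the buyer and the low type play a zero-sum game. The buyer can protect himself by never paying more in usage charges than he has received. A good seller then needs prices low enough that an unlucky customer does not run through his rewards and leave. Customers with low values can exploit this leniency by pretending to be unlucky, and their rents add up to order $\log^2T$.

Finally, we let the seller choose the mechanism, assuming pure proposals, positive off-path beliefs and an interior monopoly price. If the buyer is skeptical and the horizon is long, the low type fabricates with positive probability in every equilibrium (Theorem 3). This happens although selling everything up front would prevent fabrication and maximize total surplus.

Section 2 gives the model and Section 3 the benchmark. Section 4 studies mechanisms, Section 5 the seller's choice among them, and Section 6 the limits of the analysis.

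### 1.1 Literature

The closest paper is Gan and Wu (2025), which builds on the informed principal problems of Myerson (1983) and Koessler and Skreta (2016). The environment, the weighted objective and the virtual values below are taken from Gan and Wu. Trials also signal quality in Wang and Özkan-Seely (2018) and in Ananthakrishnan, Fallah and Jordan (2026). To our knowledge, the design problem has not been studied when the seller can pay for the trial's outcomes.

That optimal mechanisms may induce falsification is known from Lacker and Weinberg (1989) and Perez-Richet and Skreta (2022). Its role here is different: it keeps the buyer responsive to his own experience. The underlying point, that a buyer who is certain does not check, appears in Bester and Ritzberger (2001). Ekmekci, Gorno, Maestri, Sun and Wei (2022) study a stopping game in which, as here, only the bad type manipulates a signal. Their signal is public and payoff-irrelevant, there are no prices to design, and patient players learn nothing useful from it.

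Secret cash injections as a constraint on contracts go back to Innes (1990). The incentive constraints we derive resemble those of a borrower who can understate but not overstate his cash flow (Bolton and Scharfstein, 1990; DeMarzo and Fishman, 2007), although our buyer has no wealth constraint. Our lower bound uses the change of measure of Lai and Robbins (1985). The integral that produces $\log^2T$ is the one in Lai's (1987) analysis of Bayesian bandit regret. The new step is to turn that statistical bound into an information rent, for a buyer who knows his value exactly after one reward.

## 2 Model

**General Setting.** A seller (she) privately knows the match $\theta\in\{H,L\}$. The buyer (he) has prior $\mu_0\in(0,1)$ on $H$. At each time in $[0,T]$, with $T$ an integer, the buyer receives access between 0 and 1. Both parties are risk neutral and do not discount.

We index rewards by cumulative access. Let $Y_t$ be the total reward received by the time cumulative access reaches $t$. If $\theta=H$, then $Y_t=vN_t$, where $N$ is a Poisson process whose rate is normalized to 1. The buyer observes rewards privately. Neither party knows the size $v$ at the start.

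The size is independent of $N$ and has distribution $F$ on $V=[\underline v,\bar v]$, with $\underline v>0$ and $\mathbb E[v]=1$. The density $f$ is positive and continuously differentiable, and $v-(1-F(v))/f(v)$ has a strictly positive derivative.

**Fabrication and Payoffs.** A *path* is a function on $[0,T]$ equal to some size in $V$ times a counting function with finitely many unit jumps. If $\theta=L$, the service yields nothing, but the seller can deliver rewards along any path, chosen adaptively. The buyer cannot see where a reward comes from.

Let $X$ be total access and $P$ the total payment. The buyer gets $Y_X-P$, the high type gets $P$, and the low type gets $P-Y_X$.

**Mechanisms.** A mechanism exchanges messages with both parties, may randomize, and sets access and a bounded payment from buyer to seller. It does not observe rewards. Both parties observe access. The buyer can reject the mechanism and get zero, and any right to leave later is one of his messages.

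Each mechanism comes with strategy sets under which every profile has a unique measurable outcome. We require these sets to permit private randomization and nonanticipating simulation. Thus the buyer may run one of his strategies on a simulated path. The low type may copy the high type's messages, or simulate one of her own strategies and deliver a modification of its rewards. These conventions are automatic when messages and changes of access occur at finitely many dates.

A *subscription* consists of an entry fee $p_0$ and prices $q_1,\dots,q_T\ge0$. At date $n-1$ the buyer either pays $q_n$ for a period of full access or leaves for good. We write $C(n)=q_1+\dots+q_n$.

**Equilibrium and Objective.** Fix a mechanism and a belief $\mu$ that $\theta=H$. Unless stated otherwise, $\mu\in(0,1]$. An *equilibrium* is a possibly mixed strategy profile in which the buyer and both seller types best respond. Seller payoffs are denoted $(\pi_L,\pi_H)$. The buyer's option to reject gives

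$$\mu\pi_H+(1-\mu)\pi_L\le\mu T.\tag{1}$$

Following Gan and Wu, we evaluate an equilibrium by $w_L\pi_L+\pi_H$, where $-1\le w_L\le(1-\mu)/\mu$. Put

$$\alpha=\mu(1+w_L),\qquad \varphi(v)=v-(1-\alpha)\frac{1-F(v)}{f(v)},\qquad \pi_0=\mathbb E[\varphi^+].$$

The threshold is *interior* if $\varphi(\underline v)<0$. In that case $\alpha<1$, the function $\varphi$ has a unique zero $v_0\in(\underline v,\bar v)$, and we put

$$K=v_0^2\,\varphi'(v_0)f(v_0)>0.$$

When $w_L=-1$, the objective is the *premium* $\pi_H-\pi_L$. Then $v_0$ is the monopoly price $v_M$, and $\pi_0$ equals $R_M=\max_p p(1-F(p))$.

## 3 Benchmark without Fabrication

A *trial mechanism* sells access up to a date $t_0$ and offers the rest for a lump sum. Gan and Wu's Theorem 1 and its proof show that, without fabrication and for sufficiently large $T$, a trial mechanism maximizes $w_L\pi_L+\pi_H$ among deterministic incentive-compatible and individually rational mechanisms. Its value is

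$$\max_{t\in[0,T]}\big\{\alpha t+\pi_0(T-t)(1-e^{-t})\big\}.$$

With an interior threshold, the optimal length is $\log T+O(1)$ and the value is $\pi_0T-O(\log T)$. The case $w_L=-1$ is central to their analysis: the maximal premium is the high type's equilibrium guarantee, and the D1 refinement selects the mechanisms that attain it.

We use these facts only for comparison. We define the *loss* of an equilibrium as

$$\ell=\pi_0T-(w_L\pi_L+\pi_H).$$

## 4 Dynamic Mechanisms

### 4.1 What Fabrication Rules Out

Fix an equilibrium. Let $\xi$ collect the randomization of the mechanism, the buyer and the high type. Write $X(y)$ and $P(y)$ for access and payment when the seller follows the high type's messaging strategy and rewards follow the path $y$. Both also depend on $\xi$. The event $\{X(y)\le t\}$ is determined by $\xi$ and the restriction of $y$ to $[0,t]$. Define

$$x(v)=\mathbb E[X(vN)],\qquad u(v)=vx(v)-\mathbb E[P(vN)]+\pi_L.$$

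By optional stopping, $u(v)$ is the buyer's payoff given $H$ and $v$, less his payoff $-\pi_L$ given $L$. We call it his *rent*.

An *edit* is a nonanticipating, possibly random map from paths $y$ to paths $\hat y$ such that $\hat y_t\le y_t$ for all $t$. It may exaggerate the size of rewards if it hides enough of them.

**Lemma 1.** *In every equilibrium:*

*(a) for every path $y$, $\ \mathbb E[P(y)-y_{X(y)}]\le\pi_L$;*

*(b) for every edit and almost every $v$, with $Y=vN$,*

$$u(v)\ \ge\ \mathbb E\big[Y_{X(\hat Y)}-P(\hat Y)\big]+\pi_L\ \ge\ \mathbb E\big[(Y-\hat Y)_{X(\hat Y)}\big].$$

*Proof.* The low type can copy the high type's messages and deliver $y$. This gives (a).

For (b), let the buyer run his equilibrium strategy on the edited path. Consider state $L$. The resulting messages, access and payment have the same law as in another profile: the buyer does not deviate, while the low type simulates her equilibrium strategy and delivers only its edit. That is a feasible deviation for her, so $\mathbb E[P-\hat Y_X]\le\pi_L$. Since $Y\ge\hat Y$, the deviating buyer gets at least $-\pi_L$ in state $L$, which is his equilibrium payoff there.

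The deviation therefore cannot raise his payoff in state $H$. He may also apply the edit only when the reward size lies in a given Borel set, since every edit is zero before the first reward. This gives the first inequality for almost every $v$. The second follows from (a), because $\hat Y$ is independent of $\xi$. ∎

In particular, the buyer's rent is at least as large as the rewards he can hide. The lemma already limits the two most familiar offers.

**Proposition 1.** *(i) In every equilibrium of a trial mechanism of length $t_0$, $\ \pi_H-\pi_L\le t_0$.*

*(ii) Suppose $v_M$ is interior. There is $c>0$ such that, for all large $T$, every equilibrium of every subscription consisting of a free trial followed by a constant price satisfies $\pi_H-\pi_L\le R_MT-c\sqrt T$.*

Part (i) reduces the premium of Gan and Wu's optimal trial from order $T$ to at most $\log T+O(1)$. One might hope to make fabrication unprofitable by tying payments to a long record of rewards. The next result shows that this cannot preserve the premium.

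**Theorem 1.** *Consider any mechanism, any horizon and any equilibrium. If the low type fabricates with probability zero, or if $\mu=1$, then*

$$\pi_H-\pi_L\le\mathbb E[v]=1.$$

By (1), the high type then earns at most $\mu T+1$. This is within one reward of what she gets by selling everything up front.

To see why, note that a convinced buyer faces a fixed menu of expected access and expected payment. Almost every value has a unique best item on this menu. His expected payment is therefore the same whether or not further rewards arrive. The proofs of Proposition 1 and Theorem 1 are in the appendix.

### 4.2 Fading-Discount Trials

**Definition 1.** A *fading-discount trial* with parameters $(v_0,t_0,p_0)$ is the subscription with entry fee $p_0$ and prices

$$q_n=v_0\big(1-\sqrt{t_0/n}\big)^+.$$

Let $U^*=\sum_n\mathbb E[(v-q_n)^+]$ be the surplus, gross of the fee, of a buyer who knows $v$ and knows that the match is good.

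**Theorem 2.** *Fix $\mu\in(0,1)$ and a weight $w_L$ whose threshold is interior, and let $T\to\infty$.*

*(i) Uniformly over all mechanisms and all their equilibria,*

$$\ell\ \ge\ \big(\tfrac18-o(1)\big)K\log^2T.$$

*(ii) The fading-discount trial with $t_0=6\log T$ and $p_0=\mu(U^*-1)$ has an equilibrium, and all its equilibria satisfy*

$$\ell\ =\ \big(3+o(1)\big)K\log^2T.$$

*For large $T$, the low type fabricates with positive probability in each of them, but earns only $O(1/T)$ beyond the entry fee.*

Since the benchmark loss is $O(\log T)$, the possibility of fabrication costs $\Theta(\log^2T)$.

The shape of the tariff comes from sampling error. With a probability that is small but costly, a marginal buyer's rewards at date $n$ fall short of their mean by order $\sqrt{n\log T}$. To keep him, cumulative charges must lag by the same amount. This requires a discount of order $\sqrt{(\log T)/n}$ in period $n$. A small departure from the optimal price has a quadratic cost, here of order $(\log T)/n$, and these costs sum to order $\log^2T$.

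The proof also shows that the resulting rents cannot be avoided. The tariff leaves a buyer of value $v_0-\delta$ a rent of order $(\log T)/\delta$. Lemma 3 shows that every nearly optimal mechanism leaves him at least this order, for $T^{-1/2+\varepsilon}\le\delta\le T^{-\varepsilon}$.

### 4.3 Proof of Theorem 2

We first bound the loss by virtual-surplus distortions. We then bound the rents of buyers just below the threshold, which proves (i). Last, we analyze the fading-discount trial.

#### 4.3.1 Decomposing the Loss

**Lemma 2.** *In every equilibrium there is a nondecreasing $g\ge0$ such that $u(v)=\int_{\underline v}^vx+g(v)$ almost everywhere, and*

$$\ell\ \ge\ \mathbb E[\varphi^+(T-x)]+\mathbb E[\varphi^-x]+(1-\alpha)\mathbb E[g].\tag{2}$$

*Proof.* Apply Lemma 1(b) to the edit that shrinks each reward from $v$ to $v-h$ whenever $v\geq\underline v+h$. It gives $u(v)\ge u(v-h)+hx(v-h)$ for almost every such $v$.

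Integrate against a nonnegative smooth test function, divide by $h$, and let $h\downarrow0$. This shows that $u'\ge x$ as distributions. Hence $u-\int_{\underline v}^{\cdot}x$ agrees almost everywhere with a nondecreasing function $g$. Lemma 1(a) gives $u\ge0$, so $g(\underline v+)\ge0$.

By definition, $\pi_H-\pi_L=\mathbb E[vx-u]$. The buyer's expected payoff is $\mu\mathbb E[u]-\pi_L\ge0$. Therefore

$$w_L\pi_L+\pi_H\le\mathbb E[vx-(1-\alpha)u]=\mathbb E[\varphi x]-(1-\alpha)\mathbb E[g],$$

where the equality is an integration by parts. Subtracting from $\pi_0T$ gives (2). ∎

#### 4.3.2 Rents below the Threshold

**Lemma 3.** *Suppose the threshold is interior, and fix $\varepsilon\in(0,1/4)$. Uniformly over equilibria with $\ell\le\log^3T$ and over almost all $\delta\in[T^{-1/2+\varepsilon},T^{-\varepsilon}]$,*

$$u(v_0-\delta)\ \ge\ (1-o(1))\,\frac{v_0^2\log(T\delta^2)}{2\delta}.$$

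*Proof.* Write $v=v_0-\delta$ and $\Lambda=\log(T\delta^2)$, so that $\Lambda\ge2\varepsilon\log T$. All estimates below are uniform in $\delta$ and in the equilibrium.

*Step 1: a slightly higher type is rarely cut off.* Let $h$ be the integer power of 2 in $(\delta/(2\log T),\,\delta/\log T]$. On $[v_0+h,v_0+2h]$ we have $\varphi f\ge ch$ for a constant $c>0$. By (2), this interval contains a point $s$ with $T-x(s)\le\ell/(ch^2)$. Fix one such $s$ for each $h$. Markov's inequality gives

$$\Pr\big(X(sN)\le T/2\big)\le\frac{8\log^5T}{cT\delta^2}=e^{-(1-o(1))\Lambda}.\tag{3}$$

*Step 2: type $v$ poses as an unlucky type $s$.* Fix $\beta\in(0,1)$ and put

$$d=\frac{s-v}{s}=(1+o(1))\frac{\delta}{v_0},\qquad t=\frac{(1-\beta)\Lambda}{2d^2},\qquad m=\sqrt{\log T}.$$

For large $T$ we have $m<t<T/2$.

Mark each reward arriving in $(m,t]$ independently with probability $1-2d$. Let $M$ count the marked rewards, and let $B=vN-sM$. The edit reports each marked reward as having size $s$ and hides all others. If a report would make $B$ negative, it omits that report and all later ones. Thus $\hat Y\le Y$. Sizes outside the range of the lemma are left unedited, and the edit is measurable in $v$ because only finitely many points $s$ are used.

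We show that three events each have probability $1-o(1)$.

First, *$B$ never becomes negative.* It can fall only during $(m,t]$. There it jumps by $v$ at rate $2d$ and by $-sd$ at rate $1-2d$. Since $sd/v=d/(1-d)$ and

$$2d(e^{-1}-1)+(1-2d)\big(e^{d/(1-d)}-1\big)=(2/e-1)d+O(d^2)<0,$$

the process $e^{-B/v}$ is a supermartingale on $[m,t]$. By the maximal inequality, it exceeds 1 with probability at most $\mathbb E[e^{-N_m}]=e^{-(1-1/e)m}$, which tends to zero.

Second, *$B_t\ge(1-\beta)sdt$.* The mean of $B_t$ is $vm+(t-m)sd\ge sdt$, and its variance is $O(m+dt)$. Since $dt$ grows at least as fast as $T^\varepsilon$, Chebyshev's inequality applies.

Third, *$X(sM)>t$.* On $[0,t]$, the log density of the law of $M$ with respect to a unit-rate Poisson process, evaluated at $M$, is

$$D=m+2d(t-m)+M_t\log(1-2d).$$

Its mean is $m+(t-m)(2d^2+O(d^3))=(1-\beta+o(1))\Lambda$, and its variance is $O(\Lambda)$. The event $\{X\le t\}$ depends only on $\xi$ and the path up to $t$. Hence

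$$\Pr\big(X(sM)\le t\big)\le e^{(1-\beta/2)\Lambda}\Pr\big(X(sN)\le t\big)+\Pr\big(D>(1-\beta/2)\Lambda\big).$$

The first term vanishes by (3), and the second by Chebyshev's inequality.

*Step 3: the hidden rewards.* On the intersection of the three events, $\hat Y=sM$ and the service lasts beyond $t$. Nothing is reported after $t$, so the buyer hides at least $B_t\ge(1-\beta)sdt$. Elsewhere he hides a nonnegative amount. Lemma 1(b) gives

$$u(v)\ge(1-o(1))(1-\beta)\,sdt=(1-o(1))(1-\beta)^2\,\frac{v_0^2\Lambda}{2\delta}.$$

Since $\beta$ was arbitrary, the lemma follows. ∎

*Proof of Theorem 2(i).* We may assume $\ell\le\log^3T$. Put $\eta=T^{-\varepsilon}$ and $k=\varphi'(v_0)f(v_0)$. By Lemma 2,

$$\int_{v_0-\eta}^{v_0}u\ \le\ \int_{\underline v}^{v_0}\min\{\eta,v_0-v\}\,x(v)\,dv+\frac{\eta\,\mathbb E[g]}{1-F(v_0)}.$$

The function $\varphi^-f$ is continuous, positive below $v_0$, and asymptotic to $k(v_0-v)$ as $v\uparrow v_0$. Since $\eta\to0$, it is at least $(1-o(1))k\min\{\eta,v_0-v\}$ on all of $[\underline v,v_0]$. By (2), the right side above is therefore at most $(1+o(1))\ell/k$. Lemma 3 now gives

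$$\ell\ \ge\ (1-o(1))\frac{kv_0^2}{2}\int_{T^{-1/2+\varepsilon}}^{T^{-\varepsilon}}\frac{\log(T\delta^2)}{\delta}\,d\delta=(1-o(1))\frac K2\Big(\frac14-\varepsilon\Big)\log^2T.$$

Let $\varepsilon\downarrow0$. ∎

#### 4.3.3 Attaining the Bound

**Lemma 4.** *Let $T>e^2\bar v$, $t_0\ge6\log T$, $\mu\in(0,1]$ and $0\le p_0\le\mu(U^*-1)$. In every equilibrium of the fading-discount trial,*

$$\pi_L\ge p_0,\qquad(1-\mu)(\pi_L-p_0)\le\frac{e^2\bar v}{T},\qquad\pi_H=p_0+\sum_nq_n(1-F(q_n))+O(1).$$

*The $O(1)$ term is bounded by a constant depending only on $F$.*

*Proof.* Consider the following *stop-loss* strategy. The buyer accepts and takes every free period. He buys a paid period $n$ if and only if $Y_{n-1}\ge C(n)$ and the reward size is at least $q_n$. Along every path, his payoff gross of the fee is nonnegative.

In state $H$, the payoff of any accepting strategy, gross of the fee, is

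$$\sum_n\mathbb E[(v-q_n)a_n(v)],\qquad a_n(v)=\Pr(X\ge n\mid v).\tag{4}$$

Prices are nondecreasing. So the stop-loss buyer takes exactly the periods with $q_n\le v$, unless $vN_{n-1}<C(n)$ for some $n$ with $0<q_n\le v$. For such an $n$ we have $n>t_0$ and

$$C(n-1)\le\int_{t_0}^nv_0\big(1-\sqrt{t_0/r}\big)\,dr=v_0(\sqrt n-\sqrt{t_0})^2=q_n\big(n-\sqrt{nt_0}\big).$$

The event $vN_{n-1}<C(n)$ therefore implies $N_{n-1}<(n-1)-(\sqrt{nt_0}-2)$. The Poisson tail bound $\Pr(N_r\le r-z)\le e^{-z^2/(2r)}$ shows that its probability is at most $e^{2-t_0/2}\le e^2T^{-3}$.

By a union bound over $n$ and (4), the stop-loss strategy earns at least $U^*-\epsilon_T$ in state $H$, gross of the fee, where $\epsilon_T=e^2\bar v/T<1$. Its overall payoff is at least $\mu(U^*-\epsilon_T)-p_0>0$. So the buyer accepts in every equilibrium, and the low type secures $p_0$ by delivering nothing.

Let $U_H\le U^*$ be the equilibrium value of (4). Comparing the equilibrium strategy with the stop-loss strategy gives

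$$\mu(U^*-U_H)+(1-\mu)(\pi_L-p_0)\le\mu\epsilon_T.\tag{5}$$

Both terms on the left are nonnegative. This proves the bound on $\pi_L$, and also

$$\sum_n\mathbb E\Big[|v-q_n|\,\big|a_n(v)-\mathbf 1_{v\ge q_n}\big|\Big]=U^*-U_H\le\epsilon_T.$$

Splitting according to whether $|v-q_n|\le1/T$ yields

$$\sum_n\mathbb E\big|a_n(v)-\mathbf 1_{v\ge q_n}\big|\le2\max f+e^2\bar v.$$

Since $\pi_H=p_0+\sum_nq_n\mathbb E[a_n(v)]$ and $q_n\le\bar v$, the last claim follows. ∎

**Lemma 5.** *Every subscription has an equilibrium for every $\mu\in(0,1)$.*

The proof is a minimax argument and is given in the appendix.

*Proof of Theorem 2(ii).* Existence follows from Lemma 5. Let $R(q)=q(1-F(q))+\alpha\mathbb E[(v-q)^+]$. With $p_0=\mu(U^*-1)$, Lemma 4 gives

$$w_L\pi_L+\pi_H=\sum_nR(q_n)+O(1).$$

On $V$ we have $R(q)=\int_q^{\bar v}\varphi f$. Hence $R(v_0)=\pi_0$, $R'(v_0)=0$ and $R''(v_0)=-K/v_0^2$.

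The periods $n\le t_0\sqrt{\log T}$ contribute $O(\log^{3/2}T)$ to the loss. For later periods, uniformly,

$$\pi_0-R(q_n)=(1+o(1))\frac{Kt_0}{2n}.$$

Summing gives $\ell=(3+o(1))K\log^2T$.

Lemma 4 also gives $\pi_L-p_0=O(1/T)$ and $\pi_H-\pi_L\to\infty$. By Theorem 1, the low type must fabricate with positive probability once $T$ is large. ∎

## 5 Equilibrium Analysis

Now let the informed seller choose the mechanism. She may propose any mechanism that has an equilibrium for every belief in $(0,1)$. By Lemma 5, this includes all subscriptions.

A *proposal equilibrium* specifies a pure proposal for each type, a belief after every proposal, and an equilibrium of each mechanism at that belief. Proposals are optimal, on-path beliefs follow Bayes' rule, and off-path beliefs are strictly positive. The last condition replaces Gan and Wu's requirement that a reward always convinces the buyer, which is not appropriate when rewards can be fabricated.

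**Theorem 3.** *Suppose $v_M$ is interior. For all sufficiently large $T$:*

*(i) there is a proposal equilibrium in which both types offer the same fading-discount trial;*

*(ii) every proposal equilibrium is pooling and has $\pi_H\ge R_MT-O(\log^2T)$;*

*(iii) if $\mu_0<R_M$, the low type fabricates with positive probability in every proposal equilibrium.*

*Proof.* We begin with (ii). Choose $t_0\in[6\log T,6\log T+1]$ so that the fading-discount trial $(v_M,t_0,0)$ is off path. Apply Lemma 4 and the computation in the proof of Theorem 2(ii) with $\alpha=0$. They show that this proposal gives the high type $R_MT-O(\log^2T)$, uniformly over positive beliefs.

Suppose the types separated. The buyer's option to reject the low type's proposal would give $\pi_L\le0$. After the high type's proposal the belief would be 1, so by Theorem 1 the low type could earn at least $\pi_H-1$ by copying it. Hence $\pi_H\le1$, a contradiction for large $T$.

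For (iii), a pooling equilibrium without fabrication has $\pi_H\le\mu_0T+1$, by Theorem 1 and (1). This contradicts (ii) for large $T$.

For (i), let both types propose $(v_M,6\log T,p_0)$ with $p_0=\mu_0(U^*-1)$. Since $U^*\ge T\,\mathbb E[(v-v_M)^+]$, the fee is of order $T$. Lemma 4 then gives $\pi_L>1$ and $\pi_H>R_MT+1$ for large $T$.

Take any other mechanism, with payments bounded in absolute value by $\bar P$. Assign it a belief $\mu>0$ so small that $\mu(T+\bar P)/(1-\mu)\le1$, and any equilibrium at that belief. By (1), the low type gets at most 1. By (2) with $w_L=-1$, the premium is at most $R_MT$, so the high type gets at most $R_MT+1$. Neither type deviates. ∎

For example, if $F$ is uniform on $[0.2,1.8]$, then $v_M=0.9$ and $R_M>1/2$. Part (iii) then applies whenever the buyer considers a good match no more likely than a bad one.

## 6 Discussion

**Costlier Fabrication.** Suppose delivering a reward costs the low type more than its value. The buyer's payoff in state $L$ is then at most $-\pi_L$, so (5) still holds. The payoff conclusions of Lemma 4 therefore hold in every equilibrium, and the same tariff works without knowledge of the cost. Our proofs of the lower bound and of existence use the zero-sum structure and do not cover this case.

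**The Constant.** Theorem 2 determines the order of the minimal loss. It does not determine the leading constant or an exactly optimal mechanism at a finite horizon. The factor 6 in the trial length comes from a union bound and is not optimized.

**Other Manipulation.** We have not studied rewards that can be faked for less than their apparent value, or a high type who pads genuine rewards. We also have not characterized which equilibria survive D1.

## References

Ananthakrishnan, N., A. Fallah and M. I. Jordan (2026). Signaling in data markets via free samples. arXiv:2602.16919.

Bester, H. and K. Ritzberger (2001). Strategic pricing, signalling, and costly information acquisition. *International Journal of Industrial Organization* 19.

Bolton, P. and D. Scharfstein (1990). A theory of predation based on agency problems in financial contracting. *American Economic Review* 80.

DeMarzo, P. and M. Fishman (2007). Optimal long-term financial contracting. *Review of Financial Studies* 20.

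Ekmekci, M., L. Gorno, L. Maestri, J. Sun and D. Wei (2022). Learning from manipulable signals. *American Economic Review* 112.

Fan, K. (1953). Minimax theorems. *Proceedings of the National Academy of Sciences* 39.

Gan, T. and N. Wu (2025). From doubt to devotion: Trials and learning-based pricing. arXiv:2311.00846, first version 2023.

Innes, R. (1990). Limited liability and incentive contracting with ex-ante action choices. *Journal of Economic Theory* 52.

Koessler, F. and V. Skreta (2016). Informed seller with taste heterogeneity. *Journal of Economic Theory* 165.

Lacker, J. and J. Weinberg (1989). Optimal contracts under costly state falsification. *Journal of Political Economy* 97.

Lai, T. L. (1987). Adaptive treatment allocation and the multi-armed bandit problem. *Annals of Statistics* 15.

Lai, T. L. and H. Robbins (1985). Asymptotically efficient adaptive allocation rules. *Advances in Applied Mathematics* 6.

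Myerson, R. (1983). Mechanism design by an informed principal. *Econometrica* 51.

Perez-Richet, E. and V. Skreta (2022). Test design under falsification. *Econometrica* 90.

Wang, S. and G. Özkan-Seely (2018). Signaling product quality through a trial period. *Operations Research* 66.

## Appendix: Omitted Proofs

### Proof of Theorem 1

Under either hypothesis, changing the buyer's behavior from his first reward onward affects his expected payoff only through state $H$.

Let $N^1=\min\{N,1\}$ and $\epsilon=e^{-T}$. Conditional on the first arrival time, $N$ equals $N^1$ on $[0,T]$ with probability at least $\epsilon$. So the law of $N$ is a mixture, with weights $\epsilon$ and $1-\epsilon$, of the law of $N^1$ and the law of another counting process $N^2$ with the same first arrival time. Put

$$x^i(s)=\mathbb E[X(sN^i)],\qquad p^i(s)=\mathbb E[P(sN^i)],\qquad p(s)=\mathbb E[P(sN)].$$

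Then $(x,p)=\epsilon(x^1,p^1)+(1-\epsilon)(x^2,p^2)$.

At his first reward, a buyer of value $v$ can privately draw the rest of $N^i$ and behave as if his path were $sN^i$. By optional stopping, this earns $vx^i(s)-p^i(s)$. Define the finite convex function

$$G(v)=\sup_{s\in V,\ i\in\{1,2\}}\big\{vx^i(s)-p^i(s)\big\}.$$

The supremum can be restricted to a countable dense set of pairs $(x^i(s),p^i(s))$. Each such deviation can be confined to any Borel set of values. Optimality therefore gives $vx(v)-p(v)\ge G(v)$ for almost every $v$.

The left side is a strict convex combination of the two numbers $vx^i(v)-p^i(v)$, each at most $G(v)$. Both must equal $G(v)$, so both $x^i(v)$ are subgradients of $G$ at $v$. A convex function is differentiable almost everywhere. Thus $x^1(v)=x^2(v)$, and hence $p^1(v)=p^2(v)=p(v)$, for almost every $v$.

Finally, apply Lemma 1(a) to the random path $vN^1$ with $v\sim F$. It gives

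$$\pi_L\ge\mathbb E[p^1(v)]-\mathbb E[v]=\pi_H-1.\qquad∎$$

### Proof of Proposition 1

(i) The payment depends only on rewards received up to $t_0$. Apply Lemma 1(a) to the path $t\mapsto vN_{\min\{t,t_0\}}$ with $v\sim F$. Its expected payment is $\pi_H$, and its expected cost is at most $t_0$.

(ii) Let the trial last $t_0$ periods and let the later price be $p$. Then $P=p(X-t_0)^+$ and $\pi_L\ge0$.

Let $\rho$ be the first integer date, no earlier than $t_0$, by which a reward of size below $p$ has arrived. Set $\rho=T$ if there is none. Suppose the buyer deviates by leaving at $\min\{X,\rho\}$. Against this deviation, any path earns the low type no more than that path frozen at $\rho$ earns against the original strategy. So the deviation does not hurt the buyer in state $L$. In state $H$ it drops only periods with $v<p$, which is a strict gain if any are dropped. Hence $X\le\rho$ almost surely in state $H$.

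A buyer with $v<p$ thus pays only for periods he orders before seeing a reward. His expected payment is at most that on the zero path, which is at most $\pi_L$. With $b=\pi_L+pt_0$, it follows that

$$\pi_H-\pi_L\le(1-F(p))(pT-b)-p\int_{v\ge p}\Big(T-\mathbb E[\max\{X,t_0\}\mid v]\Big)\,dF(v).\tag{6}$$

If (ii) fails, there is a sequence with $T\to\infty$ and $\pi_H-\pi_L\ge R_MT-o(\sqrt T)$. By (6), $p\to v_M$, and $b$, $t_0$ and the integral in (6) are all $o(\sqrt T)$.

Take $v\in[p,p+T^{-1/2}]$. Apply Lemma 1(a) to a Poisson path of size $v$ and rate $r=(p-T^{-1/2})/v$. Since $P\ge pX-pt_0$, optional stopping gives $T^{-1/2}\mathbb E_r[X]\le b$. Thus $\mathbb E_r[X]=o(T)$.

The likelihood ratio of rate 1 to rate $r$ on $[0,T]$ has second moment $\exp(T(1-r)^2/r)=O(1)$ under rate $r$. By the Cauchy–Schwarz inequality,

$$x(v)=O\Big(\sqrt{T\,\mathbb E_r[X]}\Big)=o(T)$$

uniformly over these $v$. The integral in (6) is then at least $(f(v_M)+o(1))\sqrt T$, a contradiction. ∎

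### Proof of Lemma 5

It suffices to find an equilibrium after acceptance, ignoring the fee. The buyer then accepts if his value covers the fee.

*Reduction to counts.* The low type observes only whether the buyer has left, so her strategy is a distribution over paths. Let $z=(v,k_1,\dots,k_T)$ record the reward size and the number of rewards in each period. If she places rewards independently and uniformly within periods, their timing is uninformative. If the buyer ignores timing, it does not matter to her. So it suffices to find an equilibrium in terms of $z$.

A buyer strategy $\sigma$ specifies the probability $\sigma_n(v,k_1,\dots,k_n)$ of leaving at date $n\in\{0,\dots,T\}$. These probabilities sum to one along each $z$, and do not depend on $v$ while all counts are zero. Put

$$h_\sigma(z)=\sum_n\sigma_n(z)\big[v(k_1+\dots+k_n)-C(n)\big].$$

If the low type draws $z$ from $\nu$, she earns $-\int h_\sigma\,d\nu$, and the buyer earns

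$$\Gamma(\sigma,\nu)=\mu\,\mathbb E[h_\sigma\mid H]+(1-\mu)\int h_\sigma\,d\nu.$$

A saddle point of $\Gamma$ is therefore an equilibrium.

Choose an integer $J\ge C(T)/\underline v$. If $k_n>J$, replacing $k_n,\dots,k_T$ by zeros weakly lowers $h_\sigma$ for every $\sigma$. We may thus confine the low type to the compact set $Z=V\times\{0,\dots,J\}^T$.

*The value.* Identify buyer strategies that agree for almost every $v$. They form a convex set $\Sigma$, compact in the product of the weak-* topologies on countably many copies of $L^\infty(V)$. Let $\mathcal D$ be the set of distributions on $Z$ whose $v$-marginal is absolutely continuous.

For $\nu\in\mathcal D$, the map $\Gamma(\cdot,\nu)$ is continuous on $\Sigma$, because the sum over Poisson counts converges uniformly. We use the following form of Fan's (1953) theorem. If $\Sigma$ is compact, Hausdorff and convex, $\mathcal D$ is convex, and $\Gamma$ is affine in each argument and continuous in the first, then $\max_\Sigma\inf_{\mathcal D}\Gamma=\inf_{\mathcal D}\max_\Sigma\Gamma$. Call this value $\gamma$.

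*The buyer's strategy.* Let $\sigma^*$ be a Borel representative of a maximizer, and let $\underline h$ be the essential infimum of $h_{\sigma^*}$ on $Z$. There is a null set of sizes at which $h_{\sigma^*}<\underline h$ for some counts, or at which a strategy constraint fails. For these sizes, redefine $\sigma^*$ to behave as on the zero path. The resulting payoff is at least that of the zero path, which is at least $\underline h$. Hence $\Gamma(\sigma^*,\nu)\ge\gamma$ for every $\nu$.

*The low type's strategy.* Take $\nu_j\in\mathcal D$ with $\max_\sigma\Gamma(\sigma,\nu_j)\to\gamma$. Along a subsequence, $\nu_j$ converges weakly to some $\nu^*$. Then $\Gamma(\sigma,\nu^*)\le\gamma$ for every $\sigma$ that is continuous in $v$.

Any Borel strategy can be written in terms of countably many conditional exit probabilities. Approximate each by continuous $[0,1]$-valued functions, almost everywhere with respect to both $F$ and the $v$-marginal of $\nu^*$, and leave the constant ones unchanged. Dominated convergence extends the inequality to all $\sigma$. Thus $(\sigma^*,\nu^*)$ is a saddle point. ∎
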